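# Multi-Sender Bayesian Persuasion with Unknown Expertise

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver selects at most one of $m$ senders, each of whom wants only to be selected. Each sender has a finite experiment about his own component of the state and may commit to any garbling of it. The receiver knows the full-support prior but not how informative the senders can be. She commits, without money, to an action policy that may depend on the announced experiments as well as their signals. We ask what fraction of her first-best payoff, the payoff from seeing all the senders' information, she can guarantee.

Our main result concerns binary components with receiver payoffs $\pm1$. For every prior, however correlated, some policy makes full disclosure weakly dominant and earns at least a small absolute constant times the first best. The constant does not depend on the number of senders, the prior or the senders' expertise. No policy that depends only on the posterior has such a guarantee, even with one sender and a uniform prior. We also find the exact worst-case fraction for dominant-strategy policies in two settings with arbitrary finite components. It is $1/2$ for product priors, whatever the number of senders, and $1/(m+1)$ for correlated priors.

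## 1 Introduction

In *Bayesian persuasion* [12], a sender (*he*) commits to an experiment, and a receiver (*she*) acts on its outcome. Teja, Ghalme and Gujar [15] study a competitive version, `Comp-BP`. Each of several senders observes his own binary quality, the qualities may be correlated, and the receiver selects one sender or none. They show that a receiver who commits to a suitable randomized action policy obtains full revelation in equilibrium, and her first-best payoff, under every full-support prior.

That result assumes that each sender can reveal his quality exactly, so any remaining uncertainty can be penalized as concealment. But a seller has only the tests he is able to run, and an advisor has only an impression of a student. The receiver rarely knows how good this information is, so she cannot tell a sender who hides something from one who knows little. If a single sender can move a uniform prior only to $(1\pm\varepsilon)/2$, the linear policy of [15] earns at most an $\varepsilon$ fraction of the first best.

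We ask whether commitment remains powerful in this situation. Our setting differs from that of [15] in three ways.

1. **Unknown expertise:** Each sender has a privately known most informative experiment, which he may garble.
2. **Experiment-dependent policies:** The receiver's action may depend on the publicly announced experiments, as in [4].
3. **Dominant strategies:** Full disclosure must be optimal for each sender whatever the others know or do.

Correlation is the main difficulty. A sender's evidence may favor his rivals, and the available surplus may vanish when any one sender withholds. The receiver must therefore reward every sender for disclosing. Her only currency is the probability of selection, which is scarce and costly to spend on a sender of low quality.

**Our Contributions:** Section 4 shows that posterior-based policies cannot guarantee any positive fraction of the first best (Proposition 1). Sections 5–7 bound the best fraction that can be guaranteed in dominant strategies, in the worst case over each class below.

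| Components | Prior | Best guarantee | Result |
|---|---|---|---|
| any finite | product | exactly $1/2$ | Theorem 1 |
| binary, payoffs $\pm1$ | any | between $1/26000$ and $1/2$ | Theorem 2 |
| any finite | any | exactly $1/(m+1)$ | Theorem 3 |

The middle row is the model of [15] and is our main result. We have not optimized its constant. Its content is that correlation among any number of binary qualities costs only a bounded factor. The last row shows that this fails for richer components.

## 2 Related Work

Competition among senders facing a receiver without commitment is studied in [2, 10]. Banerjee et al. [3] prove a constant price of anarchy for independent nonnegative qualities, and show that it is unbounded when qualities can be negative, as they are here. Tang et al. [14] obtain a fraction $(1-1/e)/2$ with threshold stopping rules against strategic senders. Their problem is online, with known, independent, nonnegative distributions, so their bound is not directly comparable to ours.

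Besides [15], the closest papers have one sender. Bergemann, Gan and Li [4] let the receiver condition on the experiment. They show that fixed quotas are robustly optimal when both the feasible experiments and the sender's bias are unknown. Gan and Li [9] study Bayesian screening of a privately known feasible set, and show that incentive compatibility amounts to monotonicity of promised utility. Our policy class comes from [4], and Observation 1(a) is the multi-sender form of the reduction in [9]. Guo and Shmaya [11] minimize regret when an agent can hide projects. The confusion of ignorance with concealment goes back to Dye [8]. To our knowledge, this literature contains no constant-factor guarantee for competing senders of unknown expertise.

Some of our tools are borrowed. Pooling an upper tail until it just meets a threshold is the basic construction of [12], used for selection in [3, 14]. The race in Section 5 is in the style of random-order contention resolution [1]. The margins in Section 6 play the role of critical signals in auctions with interdependent values [7]. The convex program there was suggested by information projection [6] and the sparsemax map [13].

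## 3 Setting and Preliminaries

Sender $i\in[m]$ has a component $\omega_i$ in a finite set $\Omega_i$. The state $\omega=(\omega_1,\dots,\omega_m)$ has a commonly known full-support prior $\mu_0$. Action $a_i$ selects sender $i$. It gives $1$ to him, $0$ to the other senders, and $u_i(\omega_i)\in[-1,1]$ to the receiver. The safe action $a_0$ gives everyone $0$. In the *binary model*, $\Omega_i=\{0,1\}$ and $u_i(\omega_i)=2\omega_i-1$. These are the payoffs of [15], normalized.

### 3.1 `Comp-BP` with Unknown Expertise

An *experiment* of sender $i$ is a map $\pi_i:\Omega_i\to\Delta(S_i)$, where $S_i\subset\mathbb N$ is finite. Signals are independent given $\omega$. We write $\pi_i'\preceq\pi_i$ if $\pi_i'$ is a garbling of $\pi_i$ [5]. Sender $i$'s *expertise* is a privately known experiment $\pi_i^*$. The timing is as follows.

1. The receiver commits to an action policy $f$.
2. Each sender publicly commits to some $\pi_i\preceq\pi_i^*$.
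3. The state and the signal profile $s$ are drawn.
4. The receiver takes $a_i$ with probability $f_i(\pi,s)$, and $a_0$ with the remaining probability.

### 3.2 Utilities and Induced Equilibria

Let $V_i=\mathbb E[u_i(\omega_i)\mid s]$. The payoff of sender $i$, the payoff of the receiver and the first best are
$$v_i(\pi;f)=\mathbb E[f_i],\qquad u(\pi;f)=\mathbb E\sum_i f_iV_i,\qquad \mathrm{OPT}(\pi)=\mathbb E\max\{0,V_1,\dots,V_m\}.$$
The *straightforward policy* takes a receiver-optimal action at every posterior. It would earn $\mathrm{OPT}(\pi^*)$ if nobody garbled.

**Definition 1.** A policy $f$ is *monotone* if $v_i(\pi;f)\ge v_i(\pi_i',\pi_{-i};f)$ for all $\pi$, $i$ and $\pi_i'\preceq\pi_i$. It is *$\alpha$-competitive* if $u(\pi;f)\ge\alpha\,\mathrm{OPT}(\pi)$ for all $\pi$.

Monotonicity says that committing to $\pi_i^*$ is always weakly dominant. In particular $\pi^*$ is an equilibrium, which we call a *fully informative equilibrium* (FIE), following [15].

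*Question: For which $\alpha$ does a monotone $\alpha$-competitive policy exist?*

**Observation 1.**

(a) *Suppose a mechanism, possibly with extra messages, has an ex post equilibrium earning at least $\alpha\,\mathrm{OPT}(\pi^*)$ for every $\pi^*$. Then a monotone $\alpha$-competitive policy exists.*

(b) *Suppose a monotone $\alpha$-competitive policy exists, with $\alpha\le1$, and let $\varepsilon\in(0,1)$. Then under some policy every experiment not Blackwell equivalent to $\pi_i^*$ is strictly dominated, and every equilibrium earns at least $\alpha\,\mathrm{OPT}(\pi^*)-2\varepsilon$.*

*Proof.* (a) Given $(\pi,s)$, the receiver simulates the equilibrium garblings and messages of senders with expertise $\pi$. If $\pi_i'\preceq\pi_i$, the strategy of type $\pi_i'$ is available to type $\pi_i$. The equilibrium inequalities therefore give monotonicity.

(b) Let $h(\pi_i)\in[0,1]$ be the expected squared Euclidean norm of the posterior that $\pi_i$ induces from the uniform prior on $\Omega_i$. By strict convexity, $h$ falls strictly under any inequivalent garbling. With probability $1-\varepsilon$, use the given policy. Otherwise ignore the signals and select each $i$ with probability $h(\pi_i)/m$. The payoff at full disclosure is at least $(1-\varepsilon)\alpha\,\mathrm{OPT}-\varepsilon$. ∎

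We will use the following standard fact. In the binary model with a uniform prior, a two-signal experiment with posterior values $a<0<b$ can be garbled to give $V_i$ any finitely supported mean-zero law on $[a,b]$.

## 4 Limits of Posterior-Based Action Policies

Call a policy *posterior-based* if it depends on $(\pi,s)$ only through the posterior. All policies in [15] are of this kind. The next result applies whether or not the policy induces an FIE.

**Proposition 1.** *Consider the binary model with one sender and a uniform prior. Let his expertise give $V_1=\pm\varepsilon$ with equal probability. For every posterior-based policy, every best response of the sender leaves the receiver at most $o(1)\cdot\mathrm{OPT}$ as $\varepsilon\to0$.*

*Proof.* Write the selection probability as $f(V_1)$. Let $L_\varepsilon=\sup_{|x|\le\varepsilon}f(x)$ and $L=\lim_{\varepsilon\downarrow0}L_\varepsilon$. Choose $x_n\to0$ with $f(x_n)\to L$. For fixed $\varepsilon$ and large $n$, the sender can put probability $\varepsilon/(\varepsilon+|x_n|)$ on $x_n$. Hence a best response has $\mathbb Ef(V_1)\ge L$. Since $\mathbb EV_1=0$ and $|V_1|\le\varepsilon$, the receiver earns
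$$\mathbb E[(f(V_1)-L_\varepsilon)V_1]\le\varepsilon\,\mathbb E[L_\varepsilon-f(V_1)]\le\varepsilon(L_\varepsilon-L).$$
The first best is $\varepsilon/2$. ∎

## 5 Inducing FIE under Product Priors

With independent components, each sender can be given a quota that grows with his informativeness. Competition for the single slot then causes no worst-case loss beyond that of a single sender.

**Theorem 1.** *For every product prior on finite components, there is a monotone $1/2$-competitive policy. For every $m$, no monotone policy is $\alpha$-competitive with $\alpha>1/2$ in the binary model with the uniform prior.*

*Proof.* **The policy.** Under a product prior, $V_i$ depends only on $s_i$. List the signals of $i$ by decreasing $V_i$, and give them consecutive subintervals of $(0,1]$ whose lengths are their probabilities. Draw a rank $r_i$ uniformly from the interval of the realized signal. The ranks are independent and uniform. Let $w_i(r)$ be the value of $V_i$ at rank $r$, and put
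$$W_i(d)=\int_0^dw_i,\qquad \bar w_i(d)=\frac{W_i(d)}d,\qquad \Phi(d_1,\dots,d_m)=\sum_i\int_0^{d_i}\bar w_i,$$
with $\bar w_i(0)=w_i(0+)$. Each $\bar w_i$ is continuous and nonincreasing, so $\Phi$ is concave. Among its maximizers on $\{d\ge0:\sum_id_i\le1\}$, let $d$ be the unique one of least Euclidean norm.

Give sender $i$ the time $r_i/d_i$, which is $\infty$ if $d_i=0$. Nominate the earliest sender if his time is below $1$. Given that $i$ has time $t<1$, he is nominated with probability $\prod_{j\ne i}(1-d_jt)\ge1-t$. Accept the nomination with probability $(1-t)/\prod_{j\ne i}(1-d_jt)$. Sender $i$ is then selected with probability $(1-r_i/d_i)^+$ given $r_i$, and so $v_i=d_i/2$.

**Monotonicity.** The number $W_i(q)$ is the maximum of $\mathbb E[x(s_i)u_i(\omega_i)]$ over $x:S_i\to[0,1]$ with mean $q$. It can only fall under garbling. So if $i$ garbles, giving $\Phi'$ and $d'$, then $\Phi-\Phi'$ is a nondecreasing function $\Delta$ of the $i$th coordinate. Suppose $d_i'>d_i$. Then
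$$\Phi(d')=\Phi'(d')+\Delta(d_i')\ge\Phi'(d)+\Delta(d_i)=\Phi(d).$$
Equality must hold, so both points maximize both functions. The tie-breaking rule gives $d=d'$, a contradiction.

**Payoff.** If $d_i>0$, the receiver's payoff from sender $i$ is
$$U_i=\int_0^{d_i}\Big(1-\frac r{d_i}\Big)w_i(r)\,dr=\frac1{d_i}\int_0^{d_i}W_i.$$
The concave function $q\mapsto W_i(q)-\bar w_i(d_i)q$ vanishes at $0$ and $d_i$. Its average over $[0,d_i]$ is therefore at least half its maximum over $[0,1]$. Hence, for every $q_i\in[0,1]$,
$$2U_i\ge W_i(q_i)+\bar w_i(d_i)(d_i-q_i).$$
This also holds if $d_i=0$, since then $U_i=0$ and the right side is nonpositive.

Let $q$ be the vector of selection probabilities under the straightforward policy, so that $\sum_iW_i(q_i)\ge\mathrm{OPT}$. The first-order condition at $d$ gives $\sum_i\bar w_i(d_i)(d_i-q_i)\ge0$. Summing over $i$ yields $2u\ge\mathrm{OPT}$.

**Tightness.** Let senders $2,\dots,m$ be uninformative, so that their values are $0$. For small $\delta>0$, consider two experiments of sender $1$:

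- Under $\pi_1$, $V_1=1-\delta$ with probability $\delta$, and $V_1=-\delta$ otherwise.
- Under $\pi_1'$, $V_1=\delta^2$ with probability $1-\delta$, and $V_1=-\delta(1-\delta)$ otherwise.

Then $\pi_1'\preceq\pi_1$, so the selection probabilities satisfy $q\ge q'$. At $\pi_1'$, competitiveness requires $\delta^2q'\ge\alpha\delta^2(1-\delta)$. At $\pi_1$, it requires $\delta(1-q)\ge\alpha\delta(1-\delta)$. Thus $2\alpha(1-\delta)\le1$, and we let $\delta\to0$. ∎

## 6 Inducing FIE under Correlated Priors

**Theorem 2.** *In the binary model, for every $m$ and every full-support prior, there is a monotone $\frac1{26000}$-competitive policy.*

The policy offers each sender a reward schedule computed from the other senders' experiments and signals alone. A convex program makes the schedules share the slot among nearly tied senders. When a schedule promises more than can be delivered at a strong signal, the excess is paid at the next best signals.

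These extra payments are the danger, because many senders might be owed them at once. We prevent this by raising a sender's threshold until few rivals have large claims. The resulting loss is bounded by the winners' margins of victory.

### 6.1 Log-Likelihood Coordinates

Until the last step, assume that experiments are *regular*, meaning that every signal has positive probability in both states. Let
$$z_i=\log\frac{\pi_i(s_i\mid1)}{\pi_i(s_i\mid0)},\qquad \Lambda(z)=\log\sum_\omega\mu_0(\omega)e^{z\cdot\omega}.$$
The posterior is $\mu_z(\omega)=\mu_0(\omega)e^{z\cdot\omega-\Lambda(z)}$. For every $z\in\mathbb R^m$, put
$$p_i(z)=\mu_z(\omega_i=1)=\partial_i\Lambda(z),\qquad V_i=2p_i-1,\qquad M=\max\{0,V_1,\dots,V_m\}.$$
Thus $\mathrm{OPT}=\mathbb EM(z)$. The *margin* of sender $i$ is
$$g_i(z)=\min\left\{\log\frac{p_i(z)}{1-p_i(z)},\ \min_{k\ne i}\log\frac{\mu_z(\omega_i=1,\omega_k=0)}{\mu_z(\omega_i=0,\omega_k=1)}\right\}.$$

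Norms and Lipschitz constants refer to $\ell_1$. We write $\Sigma x$ for the sum of the coordinates of $x$, $e_i$ for a unit vector, and $a^-=\max\{-a,0\}$. Let
$$\kappa(a)=(1-e^{-a})^+.$$
This function is nondecreasing and $1$-Lipschitz, and it is subadditive on $[0,\infty)$. Since $\kappa(a)\ge5a/6$ on $[0,1/3]$,
$$\int_0^{T/3}\kappa\ge\frac{5T^2}{108}\qquad(0\le T\le1).\tag{1}$$

**Lemma 1 (Margins).**

(a) *$V_i$ and $M$ are $\frac12$-Lipschitz, and $V_i$ increases in $z_i$.*

(b) *$g_i$ is $1$-Lipschitz, and $g_i(z+ae_i)=g_i(z)+a$.*

(c) *$g_i(z)\ge0$ if and only if $V_i(z)=M(z)$. At most one sender has $g_i(z)>0$.*

(d) *$\sum_ip_i\,\kappa(g_i)\le M$.*

*Proof.* For (a), $\partial_kV_i=2\,\mathrm{Cov}_{\mu_z}(\omega_i,\omega_k)\in[-\frac12,\frac12]$, and this is positive for $k=i$.

Each term in $g_i$ has the form $\log(\mu_z(A)/\mu_z(A'))$. Its derivative in $z_l$ is $\mathbb E_{\mu_z}[\omega_l\mid A]-\mathbb E_{\mu_z}[\omega_l\mid A']$, which lies in $[-1,1]$ and equals $1$ for $l=i$. This gives (b).

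The terms in $g_i$ have the signs of $V_i$ and of $V_i-V_k$, which gives (c). Finally, $p_i\kappa(g_i)\le p_i\big(1-\frac{1-p_i}{p_i}\big)^+=V_i^+$, and at most one summand in (d) is nonzero. ∎

Fix $z$. For $B\ge0$ and $\beta\in\mathbb R$, define
$$y(B)=\arg\min\{\Lambda(y):y\le z,\ \Sigma y=\Sigma z-B\},\qquad\gamma(B)=z-y(B),$$
$$y^i(\beta)=\arg\min\{\Lambda(y):y_k\le z_k\text{ for }k\ne i,\ \Sigma y=\beta\}.$$
By full support, $\Lambda$ is strictly convex and $\Lambda(y)\ge\log\min_\omega\mu_0(\omega)+\sum_ky_k^+$. So the minimizers exist, are unique, and are continuous in $B$ and $\beta$.

The vector $\gamma(B)\ge0$ divides the amount $B$ among the senders. The point $y^i(\beta)$ does not depend on $z_i$. By the next lemma, $i$'s share is nevertheless the excess of $z_i$ over $y_i^i(\beta)$, where $\beta=\Sigma z-B$.

**Lemma 2 (Sharing).**

(a) *If $y_i^i(\beta)<z_i$, then $B=\Sigma z-\beta$ is positive and $y^i(\beta)=y(B)$.*

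(b) *If $\gamma_i(B)>0$, then $y(B)=y^i(\Sigma z-B)$ and $V_i(y(B))=\max_kV_k(y(B))$.*

(c) *If $x_{-i}=z_{-i}$ and $g_i(x)\ge0$, then $y^i(\Sigma x)=x$.*

*Proof.* (a) The minimizer of the relaxed program is feasible for the original one.

(b) Dropping a slack constraint does not change the minimizer of a convex program. Moving from $y(B)$ in the direction $e_i-e_k$ is feasible, so $p_i\ge p_k$ there.

(c) Every feasible $y$ has $\nabla\Lambda(x)\cdot(y-x)=\sum_{k\ne i}(p_k(x)-p_i(x))(y_k-x_k)\ge0$. ∎

We now define ranks using the high state. List the signals of $i$ by decreasing $z_i$, and give them consecutive left-open subintervals of $(0,1]$ of lengths $\pi_i(s_i\mid1)$. Draw $r_i$ uniformly from the interval of the realized signal. Then $z_i=\zeta_i(r_i)$ for a nonincreasing step function $\zeta_i$.

Given $\omega_i=1$, the rank $r_i$ is uniform and independent of $r_{-i}$. Also $\Pr(\omega_i=1\mid r)=p_i(z)$. Hence, for bounded measurable $G$,
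$$\mathbb E[p_i(z)G(r)]=\mathbb E\Big[\omega_i\int_0^1G(\rho,r_{-i})\,d\rho\Big].\tag{2}$$
The law of $(\omega_i,r_{-i})$ does not depend on $\pi_i$.

### 6.2 The Action Policy

Fix $\eta\in(0,1)$, which will tend to zero at the end. Given $\pi$ and the ranks, the receiver proceeds in four steps.

**Step 1: Pressures.** The *pressure* of sender $j$ at a point $x\in\mathbb R^m$ is
$$R_j(x)=\frac1{r_j}\int_0^{r_j}\kappa\big(g_j(\zeta_j(\rho),x_{-j})\big)\,d\rho-g_j(x)^-.$$
It compares $j$'s margins at better ranks with his deficit at $x$. By Lemma 1(b) it is $2$-Lipschitz in $x$. Call $j$ *loud at $x$* if $R_j(x)>2M(x)$.

**Step 2: Thresholds.** Call $t$ *admissible for $i$* if the point $x=(t,z_{-i})$ satisfies three conditions:

- $g_i(x)\ge0$;
- $M(x)\ge\eta$;
- at most eight senders $j\ne i$ are loud at $x$.

The admissible set is closed and bounded below. If it is empty, $i$ is not selected, and the quantities $\varphi_i$, $Y_i$, $c_i$ below are set to zero. Otherwise let $t_i$ be its least element, and put
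$$x^i=(t_i,z_{-i}),\qquad T_i=M(x^i)=V_i(x^i),\qquad b_i=t_i-T_i.$$

**Step 3: Schedules.** Let $J_i=\{\beta:\|y^i(\beta)-x^i\|\le T_i\}$ and
$$\varphi_i(t)=\frac1{13T_i^2}\int_{J_i}\kappa\big(t-y_i^i(\beta)\big)\,d\beta.$$
On $J_i$ we have $|\beta-\Sigma x^i|\le T_i$ and $y_i^i(\beta)\ge b_i$. Therefore
$$\varphi_i(t)\le\frac2{13T_i}\,\kappa(t-b_i).\tag{3}$$
Everything defined for $i$ in Steps 2 and 3, including whether $t_i$ exists, depends only on $(\pi_{-i},r_{-i})$.

**Step 4: Claims.** Define
$$A_i(\rho)=\int_0^\rho\varphi_i\circ\zeta_i,\qquad D_i=\max\Big\{\rho\in[0,1]:\int_0^\rho(1-e^{b_i-\zeta_i})\ge0\Big\},$$
$$Y_i(\rho)=\min\{\rho,\ A_i(\rho),\ D_i/50\}.$$
The integral defining $D_i$ is concave in $\rho$, so it is nonnegative on all of $[0,D_i]$. The function $Y_i$ is concave and piecewise linear, with slopes in $[0,1]$. Sender $i$'s *claim* is the left derivative $c_i=Y_i'(r_i)$.

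**The receiver selects sender $i$ with probability $p_i(z)c_i/11$.**

### 6.3 Feasibility and Monotonicity

**Lemma 3 (Feasibility).** *At every rank profile, $\sum_ic_i\le11$.*

*Proof.* At most one sender has $g_i(z)>0$, and his claim is at most $1$. From now on consider only senders who have a threshold and satisfy $g_i(z)\le0$. By Lemma 1(b), they satisfy
$$0\le g_i(z)^-\le t_i-z_i.$$
Call such a sender *saturated* if $r_i\le\min\{A_i(r_i),D_i/50\}$.

*Unsaturated senders claim at most $1$ in total.* For such a sender, $Y_i=\min\{A_i,D_i/50\}$ near $r_i$, so $c_i\le\varphi_i(z_i)$. Write $M=M(z)$. If $\varphi_i(z_i)>0$, then $b_i<z_i\le t_i$ by (3). Lemma 1(a) gives $|M-T_i|\le T_i/2$, that is, $2M/3\le T_i\le2M$.

Suppose $\beta\in J_i$ contributes to $\varphi_i(z_i)$, and let $B=\Sigma z-\beta$. By Lemma 2(a), $y^i(\beta)=y(B)\le z\le x^i$. Thus $0<B\le\|x^i-y(B)\|\le2M$, and the integrand equals $\kappa(\gamma_i(B))\le\gamma_i(B)$. The unsaturated claims therefore sum to at most
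$$\frac9{52M^2}\int_0^{2M}\sum_i\gamma_i(B)\,dB=\frac9{26}.$$

*At most nine senders are saturated.* For a saturated $j$, put
$$h_j=\frac1{r_j}\int_0^{r_j}\kappa(\zeta_j-b_j).$$
From $r_j\le A_j(r_j)$ and (3) we get $0<T_j\le\frac2{13}h_j<0.154h_j$. Since $50r_j\le D_j$ and $1-e^{-a}\le a$,
$$0\le\int_0^{50r_j}(1-e^{b_j-\zeta_j})\le r_jh_j+49r_j(z_j-b_j).$$
Hence $t_j-z_j\le T_j+h_j/49<0.175h_j$. Also $g_j(t,z_{-j})\ge t-t_j=t-b_j-T_j$ for all $t$, so
$$R_j(z)\ge h_j-T_j-(t_j-z_j)>0.671h_j.$$
Let $i$ be a saturated sender with the least $h_i$. Every other saturated $j$ has
$$R_j(x^i)\ge R_j(z)-2(t_i-z_i)>0.321h_i>2T_i=2M(x^i).$$
They are all loud at $x^i$. Since $t_i$ is admissible, there are at most eight of them.

The total claim is at most $1+1+9$. ∎

**Lemma 4 (Monotonicity).** *The policy is monotone on regular experiments.*

*Proof.* By (2),
$$v_i=\tfrac1{11}\,\mathbb E[\omega_iY_i(1)],$$
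where $Y_i(1)=\min\{A_i(1),D_i/50\}$ if $t_i$ exists. Fix $(\pi_{-i},r_{-i})$, and hence $\varphi_i$ and $b_i$. For a test $\psi:S_i\to[0,1]$, let $P_1(\psi)$ and $P_0(\psi)$ be its means in the high and low states.

The number $A_i(1)$ is an integral, against a fixed nonnegative measure on thresholds $\tau$, of
$$\int_0^1\kappa(\zeta_i-\tau)=\max_\psi\{P_1(\psi)-e^\tau P_0(\psi)\}.$$
By the Neyman–Pearson lemma,
$$D_i=\max\{P_1(\psi):P_1(\psi)\ge e^{b_i}P_0(\psi)\}.$$
Every test of a garbling of $\pi_i$ can be simulated from $\pi_i$. So garbling cannot increase either quantity. ∎

### 6.4 The Receiver's Payoff

We first show that moving rewards to weaker signals does not destroy their value.

**Lemma 5.** *The receiver's payoff satisfies*
$$u\ge\frac1{22}\,\mathbb E\sum_iV_i(z)\min\{\varphi_i(z_i),\tfrac1{50}\},$$
*and every summand is nonnegative.*

*Proof.* Fix $i$ and $r_{-i}$ for which $t_i$ exists, and drop the index $i$ from the objects of Steps 2–4. Let
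$$\nu(\rho)=V_i(\zeta(\rho),z_{-i}),\qquad F(\rho)=\int_0^\rho\nu,\qquad\chi=\min\{\varphi\circ\zeta,\tfrac1{50}\}.$$
The function $\nu$ is nonincreasing, so $F$ is concave. Let $\rho_0$ be the length of $\{\zeta>b\}$. Then $\rho_0\le D$, and $\varphi\circ\zeta$ vanishes beyond $\rho_0$ by (3).

By Lemma 1(a), $V_i(b,z_{-i})\ge T/2>0$. Thus $\nu>0$ on $(0,\rho_0]$, which proves nonnegativity. It also follows that the odds $o=(1-p_i)/p_i$ at $(\zeta,z_{-i})$ satisfy $o\le e^{b-\zeta}$. Hence
$$\nu=\frac{1-o}{1+o}\ge\frac{1-o}2\ge\frac{1-e^{b-\zeta}}2,$$
and so $F(D)\ge0$.

We claim that $\int_0^1Y'\nu\ge\int_0^1\chi\nu$. Put $Q=Y(1)$, and note that $Y(\rho)=\min\{\rho,Q\}$ for $\rho\ge\rho_0$.

If $Q\le\rho_0$, both $Y'$ and $\chi$ vanish beyond $\rho_0$. Moreover $\int_0^\rho\chi\le\min\{\rho,A(\rho),\rho_0/50\}\le Y(\rho)$ for all $\rho$. The claim follows by summation by parts, because $\nu$ is nonnegative and nonincreasing on $(0,\rho_0]$.

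If $Q>\rho_0$, then $Y(Q)=Q$, so $Y(\rho)=\min\{\rho,Q\}$ everywhere. Concavity of $F$, together with $F(D)\ge0$ and $Q\le D/50$, gives
$$\int_0^1Y'\nu=F(Q)\ge\frac{D-Q}{D-\rho_0}F(\rho_0)\ge\frac{49}{50}F(\rho_0)\ge\int_0^1\chi\nu.$$

Applying (2) to both sides of the claim yields
$$\mathbb E[p_ic_iV_i]\ge\mathbb E\big[p_iV_i\min\{\varphi_i(z_i),\tfrac1{50}\}\big].$$
Finally, $p_i\ge1/2$ whenever $\varphi_i(z_i)>0$. Sum over $i$ and divide by $11$. ∎

Let $E_j$ be the event that $g_j(z)\le0$ and $R_j(z)>M(z)$. Call a rank profile *calm* if at most seven of the events $E_j$ occur.

**Lemma 6.** $\mathbb E[M(z)\mathbf 1_{\mathrm{calm}}]\ge\mathrm{OPT}/2$.

*Proof.* Fix $j$ and $r_{-j}$, and regard $M$ and $g_j$ as functions of $\rho=r_j$. Put $K_j=\int_0^1\kappa(g_j)\,d\rho$. By Lemma 1(a,b), $H=M-g_j$ is nondecreasing in $\rho$. At a rank $\rho\in E_j$ we have $H(\rho)\ge M(\rho)\ge0$ and, by the definition of pressure, $\rho H(\rho)<K_j$. For each such $\rho$,
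$$\int_{E_j\cap(0,\rho]}M\le\rho H(\rho)<K_j.$$
Taking the supremum over $\rho\in E_j$ gives $\int_{E_j}M\le K_j$.

On $E_j$ we also have $g_j>-1$, because $\kappa<1$. Hence $p_j>1/(1+e)>1/4$ there. Using (2) twice,
$$\mathbb E[M\mathbf 1_{E_j}]\le4\,\mathbb E[p_jM\mathbf 1_{E_j}]\le4\,\mathbb E[\omega_jK_j]=4\,\mathbb E[p_j\kappa(g_j)].$$
By Lemma 1(d), these bounds sum to at most $4\,\mathrm{OPT}$. A profile that is not calm lies in at least eight of the events, so such profiles contribute at most $\mathrm{OPT}/2$ to $\mathbb EM$. ∎

**Lemma 7.** *At a calm profile with $M=M(z)\ge2\eta$,*
$$\sum_iV_i(z)\min\{\varphi_i(z_i),\tfrac1{50}\}\ge\frac M{574}.$$

*Proof.* By calmness and Lemma 1(c), at most eight senders have $R_j(z)>M$. If $\|x-z\|\le M/3$, then
$$\eta\le\tfrac56M\le M(x)\le\tfrac76M,\tag{4}$$
and any $j$ with $R_j(z)\le M$ has $R_j(x)\le\frac53M\le2M(x)$. So at most eight senders are loud at any such $x$.

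*Case 1: some sender has $t_i\le z_i-M/3$.* Then $g_i(z)>0$, so $V_i(z)=M\ge T_i$. For $a\in[0,T_i]$, Lemma 2(c) gives $y^i(\Sigma x^i+a)=x^i+ae_i$, so $\Sigma x^i+a\in J_i$. By (1),
$$\varphi_i(z_i)\ge\frac1{13T_i^2}\int_0^{T_i/3}\kappa(T_i/3-a)\,da\ge\frac5{1404}.$$
This sender alone contributes more than $M/574$.

*Case 2: every existing threshold has $t_i>z_i-M/3$.* Suppose $0<B\le M/3$ and $\gamma_i(B)>0$. Since $\|y(B)-z\|=B$, Lemma 2(b) and (4) give
$$V_i(y(B))=M(y(B))\ge\tfrac56M.$$
Thus $g_i(y(B))\ge0$, and Lemma 1 gives $g_i(z)\ge-M/3$ and $V_i(z)\ge2M/3$.

It follows that $z_i+g_i(z)^-$ is admissible for $i$. So $t_i$ exists, $|t_i-z_i|\le M/3$, and (4) applies to $T_i=M(x^i)$. Hence
$$\|y(B)-x^i\|\le\tfrac23M\le T_i.$$
By Lemma 2(b), $\beta=\Sigma z-B$ lies in $J_i$, and the integrand of $\varphi_i(z_i)$ at $\beta$ is $\kappa(\gamma_i(B))$.

Let $I$ be the set of senders with $\gamma_i(B)>0$ for some $B\le M/3$. Subadditivity of $\kappa$ and (1) give
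$$\sum_{i\in I}\varphi_i(z_i)\ge\frac{36}{13\cdot49M^2}\int_0^{M/3}\sum_{i\in I}\kappa(\gamma_i(B))\,dB\ge\frac{36}{13\cdot49M^2}\int_0^{M/3}\kappa\ge\frac5{1911}.$$
Truncating each term at $1/50$ preserves this lower bound. Each $i\in I$ has $V_i(z)\ge2M/3$, and $\frac23\cdot\frac5{1911}>\frac1{574}$. ∎

*Proof of Theorem 2.* By Lemmas 3–7, on regular experiments the policy is feasible and monotone, and
$$u\ge\frac{\mathrm{OPT}/2-2\eta}{22\cdot574}\ge\frac{\mathrm{OPT}}{26000}-\eta.\tag{5}$$

It remains to remove regularity and the term $\eta$. Given any experiment, discard the signals that never occur and put
$$\pi_i^\eta(\cdot\mid\omega_i)=(1-\eta)\,\pi_i(\cdot\mid\omega_i)+\eta\,\pi_i(\cdot\mid1-\omega_i).$$
This experiment is regular, and $\pi_i'\preceq\pi_i$ implies $(\pi_i')^\eta\preceq\pi_i^\eta$. Let $f^\eta(\pi,s)$ be the action distribution, averaged over ranks, that the policy with parameter $\eta$ prescribes at $(\pi^\eta,s)$.

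Policies form a product of compact simplices. By Tychonoff's theorem, $f^\eta$ has a pointwise cluster point $f$ as $\eta\to0$. For fixed $\pi$, all payoffs and $\mathrm{OPT}$ are continuous in the finitely many signal and action probabilities. Each monotonicity inequality and each instance of (5) therefore passes to the limit. So $f$ is monotone and $\frac1{26000}$-competitive. ∎

## 7 `Comp-BP` Beyond Binary States

In the binary model, a sender's evidence moves his own margin at least as much as anyone else's (Lemma 1(b)). With richer components, he can withhold information about his rivals while preserving what is known about himself. The guarantee then decays with the number of senders.

**Theorem 3.** *For every prior on finite components, there is a monotone $\frac1{m+1}$-competitive policy. For every $m$ and every $\alpha>\frac1{m+1}$, there is an instance with a full-support prior and payoffs $\pm1$ in which no monotone policy is $\alpha$-competitive.*

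*Proof.* **The policy.** Let $d_i$ be the maximum of $\mathbb E[x(s)]$ over functions $x$ with values in $[0,1]$ and $\mathbb E[x(s)u_i(\omega_i)]\ge0$. Let $x_i$ attain it. Garbling cannot increase $d_i$. The straightforward policy selects $i$ with some probability $q_i\le d_i$.

Draw $k$ uniformly from $\{0,\dots,m\}$. If $k=0$, follow the straightforward policy. If $k=i$ and $d_i>0$, select $i$ with probability $(1-q_i/d_i)x_i(s)$. In all other cases take $a_0$. Then $v_i=d_i/(m+1)$, so the policy is monotone. The branch $k=0$ earns $\mathrm{OPT}$, and every other branch earns at least $0$.

**Tightness.** Theorem 1 covers $m=1$, so let $m\ge2$. Take $n\ge3$ and $\delta=1/n$. Let $\omega_i=(\theta_i,X_i)\in\{\pm1\}\times\mathbb Z_n$, with $u_i(\omega_i)=\theta_i$. The $X_i$ are independent and uniform. With sums taken in $\mathbb Z_n$, put
$$Z=n\,\mathbf 1\Big\{\sum_kX_k=0\Big\}-1,\qquad N_i=1-n\,\mathbf 1\Big\{\sum_{k\ne i}X_k=0\Big\}.$$
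Given $X$, the $\theta_i$ are independent with means $(Z+\delta N_i)/(2n)\in[-\frac12,\frac12]$. This prior has full support. We measure receiver payoffs in units of $1/(2n)$.

Let $\pi_i$ reveal $X_i$ and nothing else. Let $f$ be monotone and $\alpha$-competitive. If sender $i$ alone becomes uninformative, then $Z$ and every $N_j$ with $j\ne i$ have conditional mean zero. So $V_i=\delta N_i\le\delta$, all other values are zero, and the first best is $\delta(1-\delta)$. Sender $i$ must then be selected with probability at least $\alpha(1-\delta)$. By monotonicity,
$$v_i(\pi;f)\ge\alpha(1-\delta)\qquad\text{for every }i.$$

At $\pi$ itself, every value satisfies $Z-1\le V_i\le Z+\delta$. The first inequality gives $\mathrm{OPT}(\pi)\ge1-2\delta$. The second gives
$$u(\pi;f)\le1-(1-\delta)\sum_iv_i(\pi;f)\le1-m\alpha(1-2\delta).$$
Hence $(m+1)\alpha(1-2\delta)\le1$. For $\alpha>1/(m+1)$ this fails when $n$ is large. ∎

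## 8 Discussion

The first-best guarantee of [15] does not survive uncertainty about what the senders know. In the binary model a constant fraction of it does survive, under every full-support prior and for any number of senders. To obtain it, the receiver must look at the experiment as well as the posterior. By Observation 1(b), each guarantee can be made to hold in every equilibrium at an arbitrarily small additive loss.

We have not determined the optimal constant in the binary model, and we know of no correlated prior that forces it below $1/2$. Theorem 2 is an existence result: its last step uses compactness, and we make no claim of efficient computation. It is proved only for symmetric payoffs $\pm1$. All our results assume that senders care only about being selected. The upper bounds in Theorems 1 and 3 cover ex post equilibria of arbitrary mechanisms, but not Bayesian mechanisms that exploit senders' knowledge of one another's expertise.
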